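# The Exact Constant in the Rademacher Complexity of Ensembles of Kernel Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes, Mohri and Rostamizadeh bounded the Rademacher complexity of convex ensembles of $p$ kernel predictors by $\sqrt{\frac{23}{22}e\lceil\log p\rceil}\,\Lambda_\star R/\sqrt m$. We determine the best coefficient in this bound, as $m\to\infty$, for every $p\ge3$. It is $\gamma_p=\mathrm E\max_{k\le p}|g_k|$, where the $g_k$ are independent standard Gaussians. For all kernels, samples and sample sizes, the complexity is at most $(1+C/\sqrt m)\gamma_p\Lambda_\star R/\sqrt m$, with $C$ an absolute constant. This is attained up to a factor $1+o(1)$ whenever $\log p=o(m)$. The proof rests on a new extremal inequality for Gaussian quadratic forms, which holds precisely when $p\ge3$. We also obtain the asymptotically best bound in terms of the spectra of the kernel matrices, and exact constants for $L_q$ regularization.

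## 1 Introduction

An ensemble of kernel predictors (EKP) is a non-negative combination of $p$ hypotheses, each drawn from the Hilbert space of a different kernel. Its generalization guarantees are governed by the Rademacher complexity of the set $\mathcal E_p^q$ of such combinations with $L_q$-normalized weights. Suppose that the hypotheses have norm at most $\Lambda_\star$ and that $K_k(x,x)\le R^2$. The main theorem of Cortes, Mohri and Rostamizadeh [6] states that, for $p>1$ and any sample $S$ of size $m$,

$$\widehat{\mathfrak R}_S(\mathcal E_p^1)\le\sqrt{\tfrac{23}{22}\,e\lceil\log p\rceil}\;\frac{\Lambda_\star R}{\sqrt m}.\tag{1}$$

The order $\sqrt{\log p/m}$ cannot be improved. This paper asks for the actual worst-case value for a given $p$, and for kernels that attain it.

**Previous work on the complexity of kernel ensembles.** Bound (1) was first proved for learning kernels [5]. Kloft and Blanchard [10] gave localized bounds for that problem. Hussain and Shawe-Taylor [8] made the dependence on $p$ additive. Maurer, Pontil and Romera-Paredes [12] showed that $\log p$ need only multiply the largest eigenvalue of the kernel matrices. In the worst case, the best coefficients we know of come from Pinelis's comparison inequalities for Hilbert-valued Rademacher sums [13]. These give $\sqrt{2\log(2p)}$, and also $\sqrt{\gamma_p^2+4}$ (see Lemma 5). Both have the right leading term as $p\to\infty$, but neither is the limiting constant for any fixed $p$. Chang [2] recently studied the constants in the lower bound.

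**Relationship with Gaussian comparison inequalities.** For rank-one kernels, with Gaussians in place of signs, Šidák's inequality [15] gives the coefficient $\gamma_p$. General kernels raise two difficulties.

First, spreading out the spectrum of a kernel increases the complexity of its own hypothesis set while reducing its fluctuations. The tails of the corresponding quadratic forms are not ordered [16], and rank one is not the worst case for $p\le2$.

Second, the standard passage from signs to Gaussians loses a factor $\sqrt{\pi/2}$. Sharp Gaussian approximations are available for rectangles and polyhedra [4], but here the relevant sets are intersections of ellipsoids of unbounded dimension.

**Our contribution.** Theorem 1 shows that, for all $p\ge3$ and $m\ge1$,

$$\widehat{\mathfrak R}_S(\mathcal E_p^1)\le\Big(1+\frac C{\sqrt m}\Big)\gamma_p\,\frac{\Lambda_\star R}{\sqrt m},$$

and that for no $p$ can $\gamma_p$ be lowered. The constant $C$ does not depend on $p$. The coefficients compare as follows.

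| $p$ | bound (1) | $\sqrt{2\log(2p)}$ | $\gamma_p$ |
|---|---|---|---|
| 3 | 2.38 | 1.89 | 1.33 |
| 10 | 2.92 | 2.45 | 1.88 |

Proposition 3 gives the exact asymptotic coefficient when the spectra are prescribed. Theorem 2 treats $L_q$ regularization.

Section 2 fixes the notation and states the results we import. Section 3 solves the Gaussian problem, transfers the solution to Rademacher variables, and derives the bounds.

## 2 Learning Scenario

Let $K_1,\dots,K_p$ be positive definite symmetric kernels with $K_k(x,x)\le R^2$, and let $\mathbb H_k$ be their reproducing kernel Hilbert spaces. For $q\ge1$, put $\Delta_q=\{\boldsymbol\mu\ge0:\|\boldsymbol\mu\|_q=1\}$ and

$$\mathcal E_p^q=\Big\{\sum_{k=1}^p\mu_kh_k:\ \|h_k\|_{\mathbb H_k}\le\Lambda_k,\ \boldsymbol\mu\in\Delta_q\Big\},\qquad\Lambda_\star=\max_k\Lambda_k.$$

For a sample $S=(x_1,\dots,x_m)$ and independent uniform signs $\sigma_i$, write $\widehat{\mathfrak R}_S(H)=\frac1m\mathrm E\sup_{h\in H}\sum_i\sigma_ih(x_i)$.

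Let $\mathbf K_k$ be the kernel matrices and $\mathbf A_k=\Lambda_k^2\mathbf K_k/(m\Lambda_\star^2R^2)$. Each $\mathbf A_k$ is the Gram matrix of vectors $z_{k1},\dots,z_{km}$ of norm at most $m^{-1/2}$. For $\boldsymbol\xi\in\mathbb R^m$, define $Y(\boldsymbol\xi)\in\mathbb R^p$ by $Y_k(\boldsymbol\xi)=\|\sum_i\xi_iz_{ki}\|$. Proposition 1 of [6] states that, with $1/q+1/r=1$,

$$\widehat{\mathfrak R}_S(\mathcal E_p^q)=\frac{\Lambda_\star R}{\sqrt m}\,\mathrm E\|Y(\boldsymbol\sigma)\|_r.\tag{2}$$

Let $W_q(m,p)$ be the supremum of $\mathrm E\|Y(\boldsymbol\sigma)\|_r$ over all kernels, radii and samples. It is the best possible coefficient of $\Lambda_\star R/\sqrt m$.

Throughout, $g,g_1,g_2,\dots$ are independent standard Gaussians, $\mathbf g=(g_1,\dots,g_m)$, and $F(t)=\Pr[|g|\le t]$. We denote by $\widetilde Y$ a vector with *independent* coordinates and the same marginals as $Y(\mathbf g)$. Its law depends only on the eigenvalues of the $\mathbf A_k$.

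A *unit form* is a finite sum $Q=\sum_j\lambda_jg_j^2$ with $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\sum_j\lambda_j=1$. We write $F_Q(t)=\Pr[\sqrt Q\le t]$ and $\epsilon_Q=1-\lambda_1$. Integrals without limits are over $(0,\infty)$.

We use three published inequalities. In the first two, $P$ is a standard Gaussian measure.

- **Gaussian correlation inequality [14].** For symmetric convex sets, $P(\bigcap_kA_k)\ge\prod_kP(A_k)$. By integration over level sets, $\int\prod_ku_k\,dP\ge\prod_k\int u_k\,dP$ for non-negative, even, quasi-concave $u_k$.
- **S-inequality [11].** If $A$ is closed, symmetric and convex and $P(A)=F(a)$, then $P(sA)\ge F(sa)$ for $s\ge1$.
- **Tusnády's inequality [1].** The variables $m^{-1/2}\sum_i\sigma_i$ and $g$ can be coupled so that they differ by at most $(2+g^2/4)/\sqrt m$.

We also use the elementary *ratio rule*: if $u(0)=v(0)=0$, $v'>0$, and $u'/v'$ is nondecreasing, then $u/v$ is nondecreasing on $(0,\infty)$.

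## 3 Theoretical Analysis

Besides the norms $\|\cdot\|_r$, we work with the smooth maximum

$$f_\beta(y)=\frac1\beta\log\sum_k2\cosh(\beta y_k).$$

On $\mathbb R^p$ it satisfies $\|y\|_\infty\le f_\beta(y)\le\|y\|_\infty+\log(2p)/\beta$.

### 3.1 Gaussian complexity of EKPs

The first lemma treats three kernels, two of which have rank one. Its first integral equals $\gamma_3-\mathrm E\max(\sqrt Q,|g'|,|g''|)$, where $g',g''$ are further independent standard Gaussians.

**Lemma 1.** *Every unit form $Q$ satisfies*

$$\int F^2(F_Q-F)\,dt\ge\frac{\epsilon_Q}{200}\qquad\text{and}\qquad\int t\,|F_Q-F|\,dt\le\epsilon_Q.$$

*Proof.* The second integral is at most $\frac12\mathrm E|Q-g_1^2|\le\epsilon_Q$. For the first, we compare $F_Q$ with the auxiliary function

$$F_*(t)=1-(1+t^2-t^4/2)e^{-t^2}.$$

*Step 1: a Laplace representation.* Polar coordinates give $1-F(t)^2=\frac4\pi\int_0^{\pi/4}e^{-t^2/(2\cos^2\phi)}d\phi$. For $b\ge0$ we have $e^{-bt^2/2}=\frac t{\sqrt{2\pi}}\int_b^\infty(s-b)^{-1/2}e^{-st^2/2}ds$. Apply this with $b=0$ and with $b=1/\cos^2\phi$, and integrate in $\sin\phi$. The result is

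$$F(t)^2=\frac t{\sqrt{2\pi}}\int\omega(s)s^{-1/2}e^{-st^2/2}ds,$$

where $\omega(s)=1$ for $s<1$, and

$$\omega(s)=1-\frac4\pi\arcsin\min\Big\{1,\sqrt{\tfrac s{2(s-1)}}\Big\}\in[-1,0)\qquad\text{for }s>1.$$

Put $D_Q(s)=\int ste^{-st^2/2}(F-F_Q)\,dt$, and define $D_*$ in the same way from $F_*$. Since $|\omega|\le1$ and $F-F_Q$ is integrable, Fubini's theorem gives

$$\int F^2(F_Q-F)\,dt=-\frac1{\sqrt{2\pi}}\int\omega(s)s^{-3/2}D_Q(s)\,ds,\tag{3}$$

and likewise for $F_*$ and $D_*$. Direct integration yields

$$D_Q=\frac1{\sqrt{1+s}}-\prod_j\frac1{\sqrt{1+\lambda_js}}=\frac{1-e^{-\ell/2}}{\sqrt{1+s}},\qquad D_*=\frac1{\sqrt{1+s}}-\frac{1+s}{(1+s/2)^3}=\frac{1-e^{-3\ell_0/2}}{\sqrt{1+s}},$$

where

$$\ell(s)=\log\frac{\prod_j(1+\lambda_js)}{1+s},\qquad\ell_0(s)=\log(1+u(s)),\qquad u(s)=\frac{s^2}{4(1+s)}.$$

*Step 2: comparison of $D_Q$ with $D_*$.* Let $b_j=\lambda_1+\dots+\lambda_j$. By telescoping,

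$$\ell(s)=\sum_{j\ge2}\log\frac{(1+b_{j-1}s)(1+\lambda_js)}{1+b_js}=\sum_{j\ge2}\log\big(1+c_j(s)u(s)\big),\qquad c_j(s)=\frac{4b_{j-1}\lambda_j(1+s)}{1+b_js}.$$

The functions $u$ and $c_j$ are nondecreasing, and $c_j\le4b_{j-1}\lambda_j/b_j\le b_j\le1$. For $0\le c\le1$, the quotient $\log(1+cu)/\log(1+u)$ is nondecreasing in $c$, and also in $u$ by the ratio rule. Hence $\ell/\ell_0$ is nondecreasing.

Its value $\theta$ at $s=1$ is less than $3$, because $e^{\ell(1)}\le e/2<(9/8)^3=e^{3\ell_0(1)}$. By the ratio rule, $(1-e^{-\theta z})/(1-e^{-3z})$ is nondecreasing in $z$. With $a=D_Q(1)/D_*(1)$, these two monotonicity statements give

$$D_Q\le aD_*\ \text{ on }(0,1),\qquad D_Q\ge aD_*\ \text{ on }(1,\infty).$$

By (3) and the signs of $\omega$,

$$\int F^2(F_Q-F)\,dt\ge a\int F^2(F_*-F)\,dt.\tag{4}$$

Moreover, $e^{\ell(1)}\ge1+\frac12\sum_{i<j}\lambda_i\lambda_j\ge1+\epsilon_Q/4$, since $\sum_j\lambda_j^2\le\lambda_1$. Therefore

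$$a\ge\frac{1-(1+\epsilon_Q/4)^{-1/2}}{1-(8/9)^{3/2}}\ge\frac{\epsilon_Q/10}{1/6}=0.6\,\epsilon_Q.$$

*Step 3: the remaining integral.* We have $\int F^2(1-F)\,dt=\gamma_3-\gamma_2$. Integration by parts, using $tF'=-F''$, gives

$$\gamma_2=2\int F'^2dt=\frac2{\sqrt\pi},\qquad\gamma_3=6\int F'^2F\,dt=\frac{12}{\pi^{3/2}}\arctan\frac1{\sqrt2}.$$

Since $F(|t|)^2=\mathrm E[\operatorname{sgn}(t+g_1)\operatorname{sgn}(t+g_2)]$, Sheppard's arcsine formula gives

$$\int e^{-xt^2}F(t)^2dt=\frac1{\sqrt{\pi x}}\arcsin\frac1{1+2x}.$$

Differentiating this identity once and twice at $x=1$, we obtain

$$\int F^2(1-F_*)\,dt=\frac1{\sqrt\pi}\Big(\frac98\arcsin\frac13-\frac5{72\sqrt2}\Big)<0.1881.$$

As $\gamma_3>1.3263$ and $\gamma_2<1.1284$, it follows that $\int F^2(F_*-F)\,dt>0.009$. The right side of (4) is thus at least $0.0054\,\epsilon_Q$. □

The next lemma reduces the general problem to that of a single unit form. The idea is to replace the forms by $g^2$ one at a time, in the order in which their distribution functions cross $F$.

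**Lemma 2.** *Let $f$ be $\|\cdot\|_r$ with $1<r\le\infty$, or $f_\beta$ with $\beta>0$.*

*(a) $\mathrm Ef(Y(\mathbf g))\le\mathrm Ef(\widetilde Y)$.*

*(b) Let $2\le n\le p$ and $V(t)=\frac d{dt}\mathrm Ef(t,|g_2|,\dots,|g_n|)$. If $\int V(F_Q-F)\,dt\ge0$ for every unit form $Q$, then $\mathrm Ef(\widetilde Y)\le\mathrm Ef(|g_1|,\dots,|g_p|)$.*

*Proof.* For non-negative vectors of any common dimension,

$$f(y')-f(y)=\int\Big[\prod_ku_v(y_k)-\prod_ku_v(y'_k)\Big]\nu(dv),\tag{5}$$

with the following choices:

- for $\|\cdot\|_\infty$, take $u_v(t)=1_{t\le v}$ and $\nu(dv)=dv$;
- for $\|\cdot\|_r$, take $u_v(t)=e^{-w(t)/v}$ with $w(t)=t^r$, and $\nu(dv)$ a positive multiple of $v^{1/r-1}dv$;
- for $f_\beta$, take $u_v(t)=e^{-w(t)/v}$ with $w(t)=2\cosh\beta t$, and $\nu(dv)=dv/(\beta v)$.

For fixed $y,y'$ the integrand has constant sign, so expectations may be taken under the integral. Each $u_v(Y_k(\cdot))$ is even and quasi-concave. Part (a) therefore follows from the Gaussian correlation inequality.

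For (b), recall that $\operatorname{Tr}\mathbf A_k\le1$ and that $f$ is coordinatewise nondecreasing on $\mathbb R_+^p$. We may thus assume that $\widetilde Y_k=\sqrt{Q_k}$ for independent unit forms $Q_k$. Put $B_k(v)=\mathrm Eu_v(\sqrt{Q_k})$ and $B(v)=\mathrm Eu_v(|g|)$. We claim that

$$\min(B_k/B,1)\ \text{ is nondecreasing.}\tag{6}$$

For the maximum norm, $B_k=F_{Q_k}$ and $B=F$. Write $F_{Q_k}(t)=F(a(t)t)$. By the S-inequality, $a(t)$ is nondecreasing. For $0<c\le1$, the quotient $F(ct)/F(t)$ is nondecreasing in $c$, and also in $t$ by the ratio rule. Taking $c=\min(a(t),1)$ proves (6).

The other two cases follow by the standard variation-diminishing argument [9]. For $c\in(0,1]$,

$$v\,(B_k-cB)(v)=\int(F_{Q_k}-cF)(t)\,w'(t)e^{-w(t)/v}dt.$$

Suppose this is non-negative. By the case just proved, there is $t_0\in[0,\infty)$ such that $F_{Q_k}-cF$ is negative before $t_0$ and non-negative after it. Passing to $v'>v$ multiplies the integrand by an increasing positive function of $t$. The new integral is at least the old one times the value of that function at $t_0$. Hence $B_k(v')\ge cB(v')$, which proves (6).

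By (5), each $B_k-B$ is $\nu$-integrable, and the hypothesis says that

$$\int B^{n-1}(B_k-B)\,d\nu\ge0.\tag{7}$$

In particular, $v_k=\inf\{v>0:B_k(v)\ge B(v)\}$ is finite. Relabel the forms so that $v_1\le\dots\le v_p$, and write

$$\prod_kB_k-B^p=\sum_kB^{n-1}(B_k-B)H_k,\qquad H_k=B^{p-n}\prod_{j>k}\frac{B_j}B.$$

Let $\overline H_k=B^{p-n}\prod_{j>k}\min(B_j/B,1)$, with $\overline H_k(0)=0$. This function is nondecreasing by (6). It is at most $H_k$, and by the chosen ordering it equals $H_k$ on $(0,v_k)$. Considering $v<v_k$ and $v>v_k$ separately gives

$$(B_k-B)H_k\ge(B_k-B)\,\overline H_k(v_k).$$

By (7), $\int(\prod_kB_k-B^p)\,d\nu\ge0$. In view of (5), this is (b). □

**Proposition 1.** *There is an integer $r_0\ge4$ such that, for every $p\ge3$ and all kernels,*

$$\mathrm Ef(Y(\mathbf g))\le\mathrm Ef(\widetilde Y)\le\mathrm Ef(|g_1|,\dots,|g_p|)$$

*whenever $f=\|\cdot\|_r$ with $r_0\le r\le\infty$, or $f=f_\beta$ with $\beta\ge r_0$. In particular, $\mathrm E\|\widetilde Y\|_\infty\le\gamma_p$.*

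*Proof.* Apply Lemma 2 with $n=3$. By Lemma 1, it suffices to show that $|V(t)-F(t)^2|\le t/200$ for all $t>0$. For the maximum norm, $V=F^2$. In the other two cases,

$$V(t)=\mathrm E\Big(\frac t{\|(t,g_2,g_3)\|_r}\Big)^{r-1}\qquad\text{or}\qquad V(t)=\mathrm E\,\frac{\sinh\beta t}{\cosh\beta t+\cosh\beta g_2+\cosh\beta g_3}.$$

These functions are nondecreasing, take values in $[0,1]$, and converge pointwise to $F^2$ as $r,\beta\to\infty$. Since $F^2$ is a continuous distribution function, the convergence is uniform. This settles $t\ge1/3200$ once $r_0$ is large.

For smaller $t$, let $M=\max(|g_2|,|g_3|)$, so that $\Pr[M\le x]=F(x)^2\le x^2$. In the first case, $V(t)\le\mathrm E\min(1,t/M)^3\le3t^2$. In the second,

$$V(t)\le2\min(1,\beta t)\,\mathrm E\min(1,e^{\beta(t-M)})\le4\min(1,\beta t)(t+1/\beta)^2\le8t(t+1/\beta).$$

If $t\le1/3200$ and $r_0\ge3200$, both $V(t)$ and $F(t)^2$ therefore lie in $[0,t/200]$. □

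### 3.2 From Gaussian to Rademacher variables

We apply Lindeberg's replacement method to a smooth maximum, as in [3]. Here the replacement error is absorbed by a small dilation of the Gaussian. The case $\delta=0$ of the next lemma goes back to Eaton [7].

**Lemma 3.** *Let $\psi:\mathbb R\to\mathbb R$ be smooth and convex, with derivatives of polynomial growth. If $\psi^{(4)}\ge-3\delta\psi''$ for some $\delta\ge0$, then $\mathrm E\psi(\sigma_1)\le\mathrm E\psi((1+\delta)g)$.*

*Proof.* We may replace $\psi$ by its even part. Taylor's formula gives

$$\mathrm E\psi(g)-\mathrm E\psi(\sigma_1)=\int J\,\psi^{(4)}dt,\qquad J(t)=\tfrac16\big[\mathrm E(|g|-t)_+^3-(1-t)_+^3\big].$$

Since $x\mapsto(\sqrt x-t)_+^3$ is convex, Jensen's inequality gives $J\ge0$. Also $J(t)\le\frac16F'(t)\int y^3e^{-y^2/2}dy=F'(t)/3$. By Gaussian integration by parts and convexity,

$$\mathrm E\psi(\sigma_1)\le\mathrm E[\psi(g)+\delta\psi''(g)]=\mathrm E[\psi(g)+\delta g\psi'(g)]\le\mathrm E\psi((1+\delta)g).\qquad\square$$

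For a finite set $T$ of non-zero vectors in $\mathbb R_+^p$, define

$$f_{\beta,T}(y)=\frac1\beta\log\sum_{\boldsymbol\mu\in T}\ \prod_{k:\mu_k>0}2\cosh(\beta\mu_ky_k).$$

When $T$ is the standard basis, this is $f_\beta$.

**Proposition 2.** *Let $b=\beta m^{-1/2}\max_{\boldsymbol\mu\in T}\|\boldsymbol\mu\|_1$ and $\kappa=1+2b^2/3$. Then $\mathrm Ef_{\beta,T}(Y(\boldsymbol\sigma))\le\mathrm Ef_{\beta,T}(\kappa Y(\mathbf g))$.*

*Proof.* For $a\ge0$, the function $y\mapsto2\cosh\sqrt{a^2+y^2}$ is the Laplace transform of a positive measure on $[-1,1]$. To see this, let $\mathbf Z=\operatorname{diag}(1,-1)$ and $\mathbf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The Lie product formula gives

$$2\cosh\sqrt{a^2+y^2}=\operatorname{Tr}e^{y\mathbf Z+a\mathbf X}=\lim_{n\to\infty}\operatorname{Tr}\big(e^{y\mathbf Z/n}e^{a\mathbf X/n}\big)^n.$$

Each term of the sequence is a non-negative combination of functions $e^{sy}$ with $|s|\le1$, of total weight $2\cosh a$. A weak limit point of these weights is the required measure.

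Fix all coordinates of $\boldsymbol\xi$ except $\xi_i=t$, and let $\psi(t)=f_{\beta,T}(Y(\boldsymbol\xi))$. We can write $\beta\mu_kY_k(\boldsymbol\xi)=\sqrt{a^2+y^2}$, with $a$ constant and $y$ affine in $t$ with slope $\beta\mu_k\|z_{ki}\|$. Taking products and sums shows that $e^{\beta\psi}$ is the Laplace transform of a positive measure on $[-b,b]$.

Let $M_2$ and $M_4$ be the central moments of the exponential tilt of this measure at $t$. Then $\beta\psi''=M_2\in[0,b^2]$, and

$$\beta\psi^{(4)}=M_4-3M_2^2\ge-2M_2^2\ge-2b^2\beta\psi''.$$

By Lemma 3, replacing $\sigma_i$ with $\kappa g_i$ cannot decrease the expectation. Do this for $i=1,\dots,m$. □

### 3.3 Rademacher complexity under $L_1$ regularization

We start with a bound that uses the full spectra.

**Proposition 3.** *Let $p\ge1$ and $\Gamma=\mathrm E\|\widetilde Y\|_\infty$. Then*

$$\widehat{\mathfrak R}_S(\mathcal E_p^1)\le\Big[\Gamma+\Big(\frac{9\,\Gamma\log^2(2p)}{2m}\Big)^{1/3}\Big]\frac{\Lambda_\star R}{\sqrt m}.$$

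*Conversely, fix $\lambda_{kj}\ge0$ for $k\le p$ and $j\le n$, with $\sum_j\lambda_{kj}\le1$. There are kernels, and samples with $m\to\infty$, such that $\mathbf A_k$ has eigenvalues $\lambda_{k1},\dots,\lambda_{kn},0,\dots,0$ and $\mathrm E\|Y(\boldsymbol\sigma)\|_\infty\to\Gamma$.*

*Proof.* By Proposition 2 and Lemma 2(a),

$$\mathrm E\|Y(\boldsymbol\sigma)\|_\infty\le\Big(1+\frac{2\beta^2}{3m}\Big)\Gamma+\frac{\log(2p)}\beta.$$

The case $\Gamma=0$ is trivial. Otherwise take $\beta^3=3m\log(2p)/(4\Gamma)$.

For the converse, let $K_k(x,x')=\sum_j\lambda_{kj}x_{kj}x'_{kj}$ on $\{\pm1\}^{p\times n}$, with $\Lambda_k=R=1$. Let the sample contain every point of the cube equally often. The coordinate functions are orthogonal on the sample, so the spectra are as stated. By the central limit theorem, $m^{-1/2}\sum_i\sigma_ix_i$ converges in law to a standard Gaussian vector. Its second moments are bounded, so the expectations converge. □

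Thus $\Gamma$ is the best asymptotic coefficient that depends only on the spectra. Gaussian concentration gives

$$\Gamma\le\max_k\sqrt{\operatorname{Tr}\mathbf A_k}+\sqrt2\,\max_k\sqrt{\|\mathbf A_k\|\log p}.$$

The right side is the coefficient of [12] with $\sqrt2$ in place of $4$, although the bound of [12] has no remainder term.

The remainder in Proposition 3 grows with $p$. The next two lemmas remove this dependence from the worst-case bound.

**Lemma 4.** *If $p\ge3$ and $\beta\ge\sqrt{8\log p}$, then $\mathrm Ef_\beta(|g_1|,\dots,|g_p|)\le(1+9/\beta^2)\gamma_p$.*

*Proof.* Let $M=\max_{k\le p}|g_k|$ and $M'=\max_{2\le k\le p}|g_k|$. From $\log(1+x)\le x$ and symmetry,

$$\beta\,\mathrm E[f_\beta-M]\le\mathrm Ee^{-2\beta M}+2p\,\mathrm EI(M'),\qquad I(t)=\int_0^te^{-\beta(t-y)}F'(y)\,dy.$$

The first term is at most $\mathrm Ee^{-2\beta|g|}\le1/(2\beta)$.

For $y\le t\le\beta/2$ we have $F'(y)\le F'(t)e^{\beta(t-y)/2}$, so $I(t)\le2F'(t)/\beta$. For $t>\beta/2$,

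$$I(t)\le I(\beta/2)+F'(\beta/2)/\beta\le3e^{-\beta^2/8}/\beta\le3/(p\beta).$$

Finally, $F'(t)=\mathrm E[|g_1|1_{|g_1|>t}]$ implies $p\,\mathrm EF'(M')=\gamma_p$. Altogether, $\mathrm E[f_\beta-M]\le(4\gamma_p+6.5)/\beta^2$, and $\gamma_p>1.3$. □

The following estimate is an application of the method of Eaton and Pinelis [7, 13].

**Lemma 5.** *For all $m$ and $p$, $W_1(m,p)\le\sqrt{\gamma_p^2+4}$.*

*Proof.* Let $\tau=\gamma_p^2$. For any real $c$, the function $y\mapsto(y^2-c)_+^3$ has a non-negative convex second derivative. After mollification, Lemma 3 applies to it with $\delta=0$. Replacing one sign at a time, and then using Jensen's inequality over the eigenvalues of $\mathbf A_k$, gives

$$\mathrm E(Y_k(\boldsymbol\sigma)^2-\tau)_+^3\le\mathrm E(Y_k(\mathbf g)^2-\tau)_+^3\le\mathrm E(g^2-\tau)_+^3\le48\Pr[g^2>\tau].$$

The last step uses $\Pr[g^2>\tau+x]\le e^{-x/2}\Pr[g^2>\tau]$.

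As in [2], concavity of $F$ gives $F(\gamma_p)\ge\mathrm EF(\max_k|g_k|)=p/(p+1)$. So $\Pr[g^2>\tau]\le1/p$. Summing over $k$ and taking a cube root, we get $\mathrm E\max_kY_k(\boldsymbol\sigma)^2\le\tau+48^{1/3}<\tau+4$. □

**Theorem 1.** *There is an absolute constant $C$ such that, for all $p\ge3$ and $m\ge1$,*

$$\gamma_p-\frac{\gamma_p^2+9}{4\sqrt m}\ \le\ W_1(m,p)\ \le\ \Big(1+\frac C{\sqrt m}\Big)\gamma_p.$$

*One can take $C=5$ when $m$ exceeds an absolute threshold. In addition, for all $p\ge3$ and $m\ge1$,*

$$W_1(m,p)\le\gamma_p+\Big(\frac{9\gamma_p\log^2(2p)}{2m}\Big)^{1/3}.$$

*Proof.* The last statement follows from Propositions 1 and 3.

For the main upper bound, let $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Suppose first that $\log p\le\sqrt m/2$. Take $\beta=2m^{1/4}$, so that $\beta\ge r_0$ and $\beta^2\ge8\log p$, and let $\kappa=1+2\beta^2/(3m)$. Note that $f_\beta(\kappa y)=\kappa f_{\kappa\beta}(y)$. Proposition 2, Proposition 1 and Lemma 4 give in turn

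$$\mathrm E\|Y(\boldsymbol\sigma)\|_\infty\le\kappa\,\mathrm Ef_{\kappa\beta}(Y(\mathbf g))\le\kappa\,\mathrm Ef_{\kappa\beta}(|g_1|,\dots,|g_p|)\le\Big(1+\frac8{3\sqrt m}\Big)\Big(1+\frac9{4\sqrt m}\Big)\gamma_p.$$

Since $\frac83+\frac94<5$, this is at most $(1+5/\sqrt m)\gamma_p$.

Suppose next that $\log p>\sqrt m/2$. Then $p$ is large, and $\gamma_p^2\sim2\log p$ gives $\gamma_p^2\ge\log p$. By Lemma 5,

$$W_1(m,p)\le(1+2/\gamma_p^2)\gamma_p\le(1+4/\sqrt m)\gamma_p.$$

For $m<m_0$, Lemma 5 gives $W_1(m,p)\le2\gamma_p$. Hence $C=\max(5,\sqrt{m_0})$ works for all $m$.

For the lower bound, take $K_k(x,x')=x_kx'_k$ on $\{\pm1\}^p$, with $\Lambda_k=R=1$, and draw the sample points independently and uniformly. Under the joint law of the sample and the signs, the $Y_k(\boldsymbol\sigma)$ are independent copies of $|m^{-1/2}\sum_i\sigma_i|$. Couple each one with $g_k$ by Tusnády's inequality. This gives

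$$W_1(m,p)\ge\gamma_p-\frac{2+\frac14\mathrm E\max_kg_k^2}{\sqrt m}.$$

By the Gaussian Poincaré inequality, $\mathrm E\max_kg_k^2\le\gamma_p^2+1$. □

Since $\gamma_p^2\le2\log(2p)$, the theorem gives $W_1(m,p)=(1+o(1))\gamma_p$ whenever $p\ge3$ and $\log p=o(m)$. The extremal kernels are rank-one kernels on independent features. The lower bound uses an i.i.d. sample, so it also holds for the expected Rademacher complexity. The theorem applies as well to the learning-kernel class of [5] with $L_1$ regularization, whose complexity equals (2) for $q=1$ and equal radii.

The hypothesis $p\ge3$ is necessary. The identity kernel matrix gives $W_1(m,1)=1>\gamma_1$. The identity and all-ones matrices together give

$$\liminf_mW_1(m,2)\ge\mathrm E\max(1,|g|)>1.16>\gamma_2.$$

Some finite-sample correction is also necessary: the rank-one matrices generated by $(1,1)$ and $(1,-1)$ show that $W_1(2,3)\ge\sqrt2>\gamma_3$.

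### 3.4 Rademacher complexity under $L_q$ regularization

For integer $r$, Theorem 2 of [6] gives $W_q(m,p)\le\sqrt{23r/22}\,p^{1/r}$. For $q\ge2$ the exact value is elementary: Jensen's inequality gives $W_q(m,p)\le p^{1/r}$, and identity kernel matrices attain it. For $1<q<2$, the sharp Khintchine inequality gives $p^{1/r}(\mathrm E|g|^r)^{1/r}$. The constant below is strictly smaller.

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $1<q<2$ and $p\ge\max\{3,C_0/(r-2)\}$, then*

$$\lim_{m\to\infty}W_q(m,p)=\mathrm E\|(g_1,\dots,g_p)\|_r.$$

*Proof.* The kernels and the coupling used for the lower bound in Theorem 1 show that the lower limit is at least this value.

For the upper limit, fix $\eta\in(0,1)$. Choose a finite $T\subset\Delta_q$ with $\max_{\boldsymbol\mu\in T}\boldsymbol\mu^\top y\ge(1-\eta)\|y\|_r$ for all $y\ge0$. Then

$$(1-\eta)\|y\|_r\le f_{\beta,T}(y)\le\|y\|_r+\log(2^p|T|)/\beta.$$

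Apply Proposition 2 with $\beta=m^{1/4}$, let $m\to\infty$, and then let $\eta\to0$. It remains to prove that $\mathrm E\|Y(\mathbf g)\|_r\le\mathrm E\|(g_1,\dots,g_p)\|_r$.

For $r\ge r_0$ this is Proposition 1. For $2<r<r_0$ we check the hypothesis of Lemma 2(b) with $n=p$. Below, $c,c',C_1,C_2$ are positive constants that depend only on $r_0$.

Put $d=p-1$, $Z=\sum_{k=2}^p|g_k|^r$ and $\alpha=1-1/r$. By taking $C_0$ large, we may assume $d\ge4r_0$. We have $V(t)=t^{r-1}\mathrm E(t^r+Z)^{-\alpha}$ and $0\le Z^{-\alpha}-(t^r+Z)^{-\alpha}\le t^rZ^{-\alpha-1}$. Hence

$$\int V(F_Q-F)\,dt\ge\frac{\mathrm EZ^{-\alpha}}r\big(\mathrm E|g|^r-\mathrm EQ^{r/2}\big)-\frac{\mathrm EZ^{-\alpha-1}}{2r}\,\mathrm E\big|Q^r-|g_1|^{2r}\big|.\tag{8}$$

The function $\Phi(\lambda)=\mathrm E(\sum_j\lambda_jg_j^2)^{r/2}$ is symmetric and convex. The coefficients of $Q$ are majorized by $(1-\epsilon_Q)(1,0)+\epsilon_Q(\frac12,\frac12)$, padded with zeros. Therefore

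$$\mathrm E|g|^r-\mathrm EQ^{r/2}\ge\epsilon_Q\big[\Phi(1,0)-\Phi(\tfrac12,\tfrac12)\big]\ge c(r-2)\epsilon_Q.$$

The last inequality holds because the bracket is the expected midpoint convexity gap of $x^{r/2}$ at $g_1^2$ and $g_2^2$, and $(x^{r/2})''\ge(r-2)/8$ on $[1,4]$.

Next, $\|Q-g_1^2\|_{L^2}\le2\epsilon_Q$, and the moments of $Q$ of order at least one are bounded by those of $g^2$. The mean value theorem and the Cauchy–Schwarz inequality then give $\mathrm E|Q^r-|g_1|^{2r}|\le C_1\epsilon_Q$.

Jensen's inequality gives $\mathrm EZ^{-\alpha}\ge cd^{-\alpha}$. With $\chi_d^2=\sum_{k=2}^pg_k^2$, we have $Z\ge d(\chi_d^2/d)^{r/2}$. Since $\mathrm E(\chi_d^2/d)^{-r_0}=\prod_{j=1}^{r_0}\frac d{d-2j}\le2^{r_0}$, it follows that $\mathrm EZ^{-\alpha-1}\le C_1d^{-\alpha-1}$.

The right side of (8) is thus at least $\epsilon_Qd^{-\alpha}\big(c'(r-2)-C_2/d\big)$. This is non-negative when $C_0$ is large enough. □

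## 4 Conclusion

For every $p\ge3$, the worst-case Rademacher complexity of convex ensembles of $p$ kernel predictors is asymptotic to $\gamma_p\Lambda_\star R/\sqrt m$. It never exceeds this value by more than a factor $1+O(m^{-1/2})$, uniformly in $p$. The same methods give the exact asymptotic constants for prescribed spectra and for $L_q$ regularization. We have not found a closed form for $q=1$ and $p=2$, or for $1<q<2$ when $p$ is below the threshold of Theorem 2. We also do not know whether the order $m^{-1/2}$ of the correction can be reduced.
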